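# Delay Bounds for Chunk-based Peer-to-Peer Streaming with Limited Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much delay must a chunk-based peer-to-peer streaming system pay to deliver its chunks in order, or nearly in order? We study this question in the homogeneous, upload-limited model of Bianchi et al., where each node has integer normalized capacity $U$ and feeds at most $k$ neighbors. A system has *window* $W$ if a peer holding chunk $c$ always holds all chunks up to $c-W$. For $k\ge UW$ we determine the minimum delay exactly, for every network size. In particular, under in-order delivery a single tree is optimal for every $k\ge U$. For fixed $k>U\ge2$ and large $W$, we show that the window lowers the exponential growth rate of the $k$-step Fibonacci bound by $\phi_k^{-\theta UW}$, up to factors polynomial in $W$, where $\theta=(k^2+U^2)/(k^2-kU+U^2)$. When $k>U$ is a fixed multiple of $U$, a window of order $\log\log P$, for $P$ peers, is necessary and sufficient to attain the Fibonacci bound asymptotically.

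## I. Introduction

In a chunk-based peer-to-peer (P2P) streaming system, a node may relay a chunk only after receiving all of it. Bianchi, Blefari Melazzi, Bracciale, Lo Piccolo and Salsano [1] measure such a system by its *stream diffusion metric* $N(t)$, the number of peers that obtain every chunk within time $t$ of its generation. They bound $N(t)$ by a sum of $k$-step Fibonacci numbers, of order $\phi_k^t$, where $\phi_k$ is the $k$-step Fibonacci constant.

When $k$ equals the upload capacity $U$, one tree attains this bound, and it preserves the order of the chunks. When $k$ is a larger multiple of $U$, several intertwined trees attain it, and order is lost: some chunks overtake on the order of $\log P$ predecessors in a network of $P$ peers.

We ask how much of this reordering is needed. We measure it by a window $W$, where $W=1$ means in-order delivery. The window also bounds a peer's state. Its holdings are described by its newest chunk index and $W-1$ bits, and at most $W-1$ chunks wait behind a missing one.

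We obtain three results in the model of [1], which places no limit on download capacity.

1. We bound $N(t)$ in terms of $U$ and $W$ alone, and attain the bound exactly whenever $k\ge UW$. For $W=1$ it equals the single-tree value, so all the gain of multiple trees comes from reordering. For $U=1$, windows $1$, $2$ and $3$ give minimum delays $P$, $\sqrt{2P}+O(1)$ and $\log_{\phi_2}P+O(1)$.
2. For fixed $k>U\ge2$, we find the exact exponent $\theta$ with which the cost of the window vanishes as $W$ grows. It is attained by trees that carry long blocks of consecutive chunks, with one chunk of each block sent ahead of the others.
3. For a fixed multiple $k>U$ of $U$, the smallest window that serves a $1-o(1)$ fraction of the Fibonacci bound is $\Theta(\log t)$. The forests of [1] use a window $\Theta(t)$.

Section II motivates the problem and fixes the model. Section III proves the bounds, and Section IV gives the constructions. Section V evaluates the results, Section VI discusses earlier work, and Section VII concludes.

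## II. Motivation

### A. Delay without order constraints

The time unit is the time needed to upload one chunk at full capacity. Chunk $c=0,1,2,\dots$ appears at the source at time $cU$, where $U\ge1$ is an integer. There are finitely many peers, and each receives each chunk once, from a single sender. Every node, including the source, has unit upload rate, which it may share among transmissions. It sends to at most $k$ distinct neighbors over the whole stream. Propagation is instantaneous, and neither download rate nor in-degree is limited.

Let $r(c,p)$ be the time at which peer $p$ completes chunk $c$, and let $d(c,p)=r(c,p)-cU$ be the delay of this copy. Then $N(t)$ counts the peers with $d(c,p)\le t$ for all $c$. Put

$$A(z)=z+\dots+z^U,\qquad K(z)=z+\dots+z^k .$$

The Fibonacci bound $\overline N(t)$ of [1] is given by

$$\sum_t\overline N(t)z^t=\frac{A(z)}{(1-z)(1-K(z))}. \tag{1}$$

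For $k\ge2$ we write $\phi=\phi_k$, so that $K(1/\phi)=1$ and $\overline N(t)=\Theta(\phi^t)$.

### B. Delay with order constraints

Consider the forest of [1] with $k/U\ge2$ trees and a large deadline $t$. A peer that obtains chunk $c$ with delay $1$ spends all its capacity in that tree. It is therefore a leaf, with delay $t$, in the other trees. At this peer, chunk $c$ overtakes a chunk about $t/U$ positions older.

We say that a system has **window $W$** if

$$r(c,p)\le r(c',p)\qquad\text{for every peer } p\text{ and all } c'\ge c+W. \tag{2}$$

Under (2), a peer that obtains one chunk early must also obtain older chunks early. It may have no capacity left to relay them, and those early copies are then wasted. The trees of different chunks can thus no longer be optimized separately.

We first reduce to discrete time. Slot $\tau$ is the interval $(\tau-1,\tau]$.

**Lemma 1.** *Given any system, there is one with the same senders and with reception times $\lfloor r(c,p)\rfloor$, in which each transmission occupies one slot and each node sends at most once per slot.*

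*Proof.* Fix a sender. If it obtains a chunk at time $u$ and completes a transmission of it at time $v\ge u+1$, allow that transmission the slots $\lfloor u\rfloor+1,\dots,\lfloor v\rfloor$. Transmissions whose allowed slots all lie in $\{a+1,\dots,b\}$ originally started at time $a$ or later and ended strictly before $b+1$. There are at most $b-a$ of them. The allowed sets are intervals, so Hall's condition holds. Hall's theorem, which remains valid for infinite families of finite sets, assigns distinct slots. ∎

Rounding down preserves (2) and increases no delay. From now on schedules are slotted and $t$ is a positive integer.

## III. Stream diffusion metric: bounds under a window

### A. The bound on $N(t)$

Let $B(z)=1-z^U+z^{UW}$, and define $N_W(t)$ by

$$\sum_t N_W(t)z^t=\frac{A(z)B(z)}{(1-z)\,(B(z)-A(z))}. \tag{3}$$

Let $I$ be the set of positive integers other than $UW,\,U(W+1),\,U(W+2),\dots$. Summing geometric series gives

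$$B(z)-A(z)=(1-z^U)\Big(1-\sum_{i\in I}z^i\Big). \tag{4}$$

In particular, $1/(B-A)$ has nonnegative coefficients.

**Theorem 1.** *In every system with capacity $U$ and window $W$, with any number of neighbors, $N(t)\le N_W(t)$.*

*Proof.* At time $\tau$, let $m_c(\tau)$ count the peers holding chunk $c$, and let $g_c(\tau)$ count those holding some chunk of index at least $c$. Put $s_c=\sum_{c'\ge c}m_{c'}$. All three vanish for $\tau\le cU$.

A peer holds $c$ if its newest chunk is $c$. By (2), it also holds $c$ if its newest chunk is at least $c+W$. Hence

$$g_c(\tau)-g_{c+1}(\tau)+g_{c+W}(\tau)\le m_c(\tau)=s_c(\tau)-s_{c+1}(\tau).$$

In slot $\tau$, only the source and $g_c(\tau-1)$ peers can send a chunk of index at least $c$. The source can do so only if $\tau>cU$. Summing over $U$ slots gives, for $\tau=cU+a$ with $a\ge0$,

$$s_c(\tau)-s_c(\tau-U)\le\min(a,U)+\sum_{i=1}^U g_c(\tau-i).$$

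Average $m_c(cU+a)$, $g_c(cU+a)$ and $s_c(cU+a)$ over $0\le c<n$. These quantities are bounded for $a\le t$. Along a subsequence of $n\to\infty$, the averages therefore have limits $M(a)$, $G(a)$ and $S(a)$ for all $a\le t$. Shifting $c$ by a constant does not affect the limits. Thus $M(a)=S(a)-S(a-U)$, and

$$G(a)-G(a-U)+G(a-UW)\le M(a)\le\min(a,U)+\sum_{i=1}^U G(a-i).$$

Pass to generating functions, and let $\preceq$ compare coefficients up to degree $t$. We have

$$BG\preceq M\preceq \frac{A}{1-z}+AG .$$

So $(B-A)G\preceq A/(1-z)$. Multiplication by the nonnegative series $A/(B-A)$ bounds $AG$, and yields

$$M\preceq\frac{A}{1-z}\Big(1+\frac{A}{B-A}\Big)=\frac{AB}{(1-z)(B-A)} .$$

Finally, $N(t)\le M(t)$. ∎

### B. Closed form and asymptotic expressions

For $W=1$ we have $B=1$, and (3) becomes (1) with $k=U$. **No in-order system beats the single tree of [1].**

For $U=1$ we obtain $N_1(t)=t$ and $N_2(t)=1+t(t-1)/2$.

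For all other pairs $(U,W)$, the set $I$ contains $1$ and at least one more element. The equation

$$\sum_{i\in I}\lambda^{-i}=1$$

then has a unique root $\lambda>1$. By (4), $1/\lambda$ is a simple pole of (3) and its only pole of least modulus. So $N_W(t)$ is asymptotic to a positive multiple of $\lambda^t$.

For $U=1$ we have $I=\{1,\dots,W-1\}$ and $\lambda=\phi_{W-1}$. Here a Fibonacci constant arises from the order constraint alone.

### C. The bound for a fixed number of neighbors

Fix $k>U\ge1$. Implicit constants may depend on $k$ and $U$. Define

$$\rho=\frac kU,\qquad \eta=\frac{\rho}{\rho^2-\rho+1},\qquad \theta=1+\eta=\frac{k^2+U^2}{k^2-kU+U^2}\in(1,2).$$

**Theorem 2.** *For fixed $k>U\ge1$ and all sufficiently large $W$, every system with $k$ neighbors and window $W$ satisfies, for all $t$,*

$$\log_\phi N(t)\le\big(1-W^{-3}\phi^{-\theta UW}\big)\,t+O(W).$$

Call chunk $c$ *full* at $p$ if $p$ sends it in each of the $k$ slots following its reception. Full chunks reach a peer at least $k$ slots apart. The next lemma shows that near each copy there is either a much earlier copy or a copy that is not full and not much later. Put

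$$h_0=\lceil\eta W\rceil,\quad H=(W+h_0)U+k,\quad J=h_0+kW^2+H+W,\quad R=J+W.$$

Then $H=\theta UW+O(1)$ and $R=O(W^2)$.

**Lemma 2.** *For each peer $p$ and each $c\ge R$, some $c'\in[c-R,c]$ satisfies one of the following:*

*(a) $c'$ is not full at $p$, and $d(c',p)\le d(c,p)+H$;*

*(b) $d(c',p)\le d(c,p)-W$.*

*Proof.* We omit $p$ and assume that no $c'$ satisfies (a). Put $c_j=c-W-j$ for $0\le j\le J$. Let $f(j)$ count the full chunks among $c_0,\dots,c_j$, with $f(j)=0$ for $j<0$.

By (2), all these chunks arrive by time $r(c)$. Hence

$$\text{one of }c_0,\dots,c_j\text{ arrives by time }r(c)+k-kf(j). \tag{5}$$

For $j\ge W$, chunk $c_j$ arrives no later than any of $c_0,\dots,c_{j-W}$. This gives the following inequality, which also holds for $j<W$:

$$d(c_j)\le d(c)+(W+j)U+k-kf(j-W).$$

Since (a) fails,

$$j\le h_0+\rho f(j-W)\quad\Longrightarrow\quad c_j\text{ is full}. \tag{6}$$

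Call $(e,m)$ a *run* if $c_j$ is full for $e-m<j\le e$ and $h_0+\rho f(e-m)\ge e$. By (6), $(h_0,h_0+1)$ is a run.

Suppose that $(e,m)$ is a run with $\eta W+1\le m<W$. Consider the integers $u$ with

$$\frac{\rho(W-m)}{\rho-1}\le u\le\rho m .$$

For each of them, $u-W+m>0$ and

$$h_0+\rho f(e+u-W)\ge e+\rho\min(m,\,u-W+m)\ge e+u.$$

So $c_{e+u}$ is full. The number $m'$ of these integers satisfies

$$m'\ge\frac{\rho^2m-\rho W}{\rho-1}-1=\eta W+\frac{\rho^2}{\rho-1}(m-\eta W)-1\ge m+2 .$$

The equality is the definition of $\eta$, and the last step uses $\rho^2/(\rho-1)\ge4$. Put $e'=e+\lfloor\rho m\rfloor$. Since $f(e'-m')\ge f(e)=f(e-m)+m$, the pair $(e',m')$ is again a run.

After at most $W$ steps we reach a run with $m\ge W$ and $e\le h_0+kW^2$. Now every $c_j$ with $e<j\le J$ is full, by induction on $j$: we have $f(j-W)\ge f(e-m)+j-e$, so (6) applies. Consequently

$$\rho f(J)-J\ge(\rho-1)(J-e)-h_0.$$

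The chunk given by (5) for $j=J$ has delay at most

$$d(c)+(W+J)U+k-kf(J)\le d(c)+H-(k-U)(J-e)\le d(c)-W .$$

It satisfies (b). ∎

*Proof of Theorem 2.* Set

$$\delta=\frac{\phi^{-k-H}}{6(R+1)},\qquad z=\frac{(1+\delta/2)^{1/k}}{\phi}.$$

Then $K(z)\le1+\delta/2$. For large $W$ we also have $z\le2/3$ and $(R+1)z^W\le1/2$.

Give weight $z^d$ to a copy with delay $d$. Let $X$ be the total weight of the copies of chunks $0,\dots,n-1$ at the $P$ peers. Let $X'$ be the weight of those that are not full. In Lemma 2, each $c'$ serves at most $R+1$ values of $c$, so

$$X\le PR+(R+1)\big(z^{-H}X'+z^WX\big).$$

It follows that $z^k(1-z)X'\ge\delta(X-2PR)$.

Next count $X$ by senders. The source contributes at most $nU+2$, since its copy in slot $\tau$ has weight at most $\min(1,z^{\tau-nU})$. A peer forwards each chunk at most $k$ times, in distinct slots. So a copy of weight $w$ directly produces weight at most $wK(z)$. If it is not full, it produces at most $w(K(z)-z^k+z^{k+1})$. Therefore

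$$X\le nU+2+(1+\delta/2)X-\delta(X-2PR).$$

Since $X\ge nN(t)z^t$, letting $n\to\infty$ gives

$$N(t)\le\frac{2U}{\delta}\,\phi^t(1+\delta/2)^{-t/k}.$$

The theorem follows because $\delta=\Theta(W^{-2}\phi^{-\theta UW})$. ∎

## IV. Attaining the bounds

Our schedules are periodic. We describe them for all integer chunk indices and then omit the negative ones.

### A. Case $k$ multiple of $U$: pruned multiple trees

Let $k=LU$, and let $W$ be a multiple of $L$. Define $V(t)$ by

$$E(z)=1+\sum_{j=W+1}^{W+L-1}z^{jU},\qquad \sum_tV(t)z^t=\frac{AE}{(1-z)(E-K)} .$$

**Theorem 3.** *Let $k=LU$ with $L$ dividing $W$. For every $P\le V(t)$, there is a system of $P$ peers with $k$ neighbors, window $W$, and all delays at most $t$.*

When $L=W$, the polynomials $K$ and $E$ equal $A$ and $B$ multiplied by $1+z^U+\dots+z^{(W-1)U}$. Hence $V=N_W$, and Theorems 1 and 3 give the exact optimum.

**Corollary 1.** *If $k\ge UW$, the minimum worst-case delay for $P$ peers under window $W$ is $\min\{t:N_W(t)\ge P\}$.*

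We now prove Theorem 3.

**The model tree.** Each vertex has a *level*, which will be its delay. The source, which we do not count as a vertex, has one child at each level $1,\dots,U$. A *relay* of level $a$ has one child at each level $a+1,\dots,a+k$. It also *reserves* one vertex at each level $a+jU$, for $W<j<W+L$. Reserved vertices are leaves, and all other vertices are relays.

The numbers $n(a)$ of vertices and $y(a)$ of relays vanish for $a\le0$. For $a\ge1$ they satisfy

$$n(a)=\mathbf 1_{a\le U}+\sum_{i=1}^k y(a-i),\qquad y(a)=n(a)-\sum_{j=W+1}^{W+L-1}y(a-jU). \tag{7}$$

By induction $y$ is nondecreasing, because the subtracted terms are at most $y(a-2),\dots,y(a-L)$, respectively. In particular $y(a)\ge1$ for $a\ge1$, so distinct vertices exist for all reservations. Solving (7) gives $V(t)=\sum_{a\le t}n(a)$.

Given $P$, choose $t$ with $V(t-1)\le P<V(t)$. It suffices to achieve delay $t$, and delay $t-1$ when $P=V(t-1)$.

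If $U=1$, we may assume $t\ge L+2$. Indeed, $V(u)=2^{u-1}$ for $1\le u\le L+1$, and $V(L+2)=2^{L+1}-1$. The case $t=2$ has a single peer. If $3\le t\le L+1$, replace both $L$ and $W$ by the smaller value $t-2$. This preserves $V(t-1)\le P\le V(t)$, which is all we use below.

Keep the levels below $t$, together with $P-V(t-1)$ vertices of level $t$. Among the latter, prefer those whose parents have the highest levels, and treat them as unreserved leaves. Take $L$ copies of the resulting tree. Tree $i$ carries the chunks $c\equiv i\pmod L$.

**Intertwining the trees.** A *host* is a peer that performs the transmissions of one or more relays.

**Lemma 3.** *The relays with children, in all $L$ trees, can be given to at most $P$ hosts so that no host sends twice in one slot.*

*Proof.* Call the number of children of a relay its *size*. The sizes in the model tree sum to at most $P$. In tree $i$, a relay of level $a$ and size $\sigma$ uses the arc of slots $iU+a+1,\dots,iU+a+\sigma$ modulo $k$.

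Suppose that $U\ge2$, and put $q=\lceil\sigma/U\rceil$. Each of the $L$ copies of the relay conflicts with at most $2q-2$ of the others. Greedy coloring places them on $2q-1\le\sigma$ hosts. Use separate hosts for each relay of the model tree.

Now suppose that $U=1$. The copies of a relay use all $L$ rotations of its arc, so a relay of size $1$ needs one host. A group of relays of total size $L$ needs $L$ hosts: lay their arcs end to end for one host, and rotate for the others. It thus suffices to partition the relays of positive size into groups of total size $L$ and singletons of size $1$. This is immediate for $L\le2$, so let $L\ge3$.

We first note that

$$y(a)\ge y(a-1)+\dots+y(a-L+1). \tag{8}$$

Indeed, (7) and induction show that the difference of the two sides is at least $y(a-L)-y(a-W)\ge0$.

Call sizes $2,\dots,L-1$ *medium*, and fix $1\le g\le L-2$. By our choice of the level-$t$ vertices, there is a level $a_g\in\{t-g-1,t-g\}$ whose relays all have size $g$. Larger medium relays have levels in $[t-L,a_g-1]$, a range of at most $L-1$ levels. Also $a_g\ge3$. So (8) gives:

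$(*)$ The number of relays of size $g$ is at least $2$, and at least the number of larger medium relays.

Relays of size $L$ form their own groups. Form further groups one at a time, by adding the largest unused medium relay for as long as it fits. If it does not fit and a gap $g>0$ remains, close the group with a relay of size $g$.

Such a relay is available. A larger medium relay is still unused, so relays of size $g$ have so far served only to close groups. Every group so far, including the current one, began with a medium relay larger than $g$. Now apply $(*)$.

When the medium relays run out, the last group may have a gap of at most $L-2$. We fill it with relays of size $1$. By $(*)$, each medium relay can be credited with one of these. An earlier group used at most one, and if it did, it contains either a relay of size $L-1$ or at least two of sizes $2,\dots,L-2$.

If the last group contains a relay of size $L-1$, that relay's credit fills the gap. Otherwise, more than half of the credits of the relays of sizes $2,\dots,L-2$ remain. There are at least $2(L-3)$ such relays, so at least $L-2$ credits remain. ∎

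**Placing the peers.** Add peers that host nothing until there are $P$ in total. Assign the vertices as follows.

1. Each hosted relay goes to its host. A peer hosting several relays of one tree takes only one of lowest level, but serves the children of all of them.
2. The host of a relay of level $a$ in tree $i$ takes that relay's reserved leaf of level $a+jU$ in tree $i-j \bmod L$, whenever $a+jU<t$.
3. In each tree, the remaining vertices go bijectively to the remaining peers.

A relay of level $a<t-k$ has size $k$, so its host hosts nothing else. Rule 2 concerns only such relays, and its values of $j$ are distinct and nonzero modulo $L$. Hence each peer receives exactly one vertex of each tree. Every vertex assigned by rule 3 has level at least $t-k$. The pattern of transmissions repeats every $k$ slots, so each node has at most $k$ neighbors.

**Checking the window.** Let $c'\ge c+W$. If $d(c',p)\ge t-k$, then $k\le UW$ gives $r(c',p)\ge cU+t\ge r(c,p)$.

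Otherwise $p$ hosts a single relay, of level $a<t-k$, in some tree $i$. By rules 1 and 2, $r(c',p)=c''U+a$ for some $c''\ge c'$ with $c''\equiv i\pmod L$. If $c\equiv i$, then $r(c,p)=cU+a$ and (2) holds.

If $c\not\equiv i$, choose $j\equiv c''-c\pmod L$ with $W<j<W+L$. Then $j\le c''-c$. Moreover $d(c,p)\le a+jU$, either by rule 2 or because $a+jU\ge t$. Thus $r(c,p)\le c''U+a$. This proves Theorem 3. ∎

### B. Case $k>U\ge2$: block stripes

In the trees above, an early copy forces a wasted copy with about $UW$ more delay. Lemma 2 leaves room to postpone the waste to $\theta UW$. We now achieve this value, without assuming that $U$ divides $k$.

**Theorem 4.** *For fixed $k>U\ge2$, all sufficiently large $W$ and every $t$, there is a system with $k$ neighbors, window $W$ and all delays at most $t$, whose number of peers $P$ satisfies*

$$\log_\phi P\ge\big(1-W^{3}\phi^{-\theta UW}\big)\,t-O(W).$$

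**Stripes.** Put $m=\lfloor (W-1)/(k^2-kU+U^2)\rfloor$, and define

$$\ell=mU^2,\quad b=mkU,\quad Q=mk^2,\quad W_0=Q-b+\ell+1,\quad \Delta=(Q+\ell)U .$$

Then $\ell k=bU$, $bk=QU$, $W_0\le W$ and $\Delta=\theta UW-O(1)$.

For each $i$ modulo $Q$, *stripe $i$* consists of the chunks $\nu Q+i+j$, with $\nu$ an integer and *position* $1\le j<b$. Position $\ell$ is the *lead*. Every chunk is the lead in exactly one stripe. Define the offsets

$$e(\ell)=0,\qquad e(j)=\ell U+j(k-U)\quad(j\ne\ell).$$

They all lie in $[0,W_0U]$.

A peer receives a stripe *at level $a$* if it receives position $j$ with delay $a+e(j)$. The arrival times are

$$a+(i+\ell)U+k(\nu b+j),$$

with $j$ replaced by $0$ for the lead. These times are distinct and congruent modulo $k$. The peer can therefore forward the stripe to $k$ children, at levels $a+1,\dots,a+k$.

**Lemma 4.** *A peer that receives one stripe at level $a$, and all other chunks with delay $a+\Delta$, respects window $W_0$.*

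*Proof.* Let $c'\ge c+W_0$. If $c$ is in the stripe, (2) holds because its delay is at most $a+W_0U$ and all delays are at least $a$. If neither chunk is in the stripe, their delays are equal.

It remains to consider $c$ outside the stripe and $c'$ at some position $j$. If $j>\ell$, then

$$e(j)+W_0U\ge \ell k+W_0U=(b+W_0)U\ge\Delta,$$

which gives (2).

If $j\le\ell$, shift indices so that $c'=j$. Then $c'$ arrives at time $a+\ell U$ or later. Also $c\le\ell-W_0=b-1-Q$. The chunks $1-Q,\dots,b-1-Q$ belong to the stripe, so $c\le-Q$. Hence $c$ arrives by time $a+\Delta-QU=a+\ell U$. ∎

*Proof of Theorem 4.* Put $s=\lceil\log_2 4Q\rceil$, $a_0=2s+1$, $h=\Delta-a_0$ and $T=t-\Delta$. For large $W$ we have $h\ge5$. If $T\le a_0$, then $t=O(W)$ and one peer suffices. Assume $T>a_0$.

**Suppliers.** Consider a node that has all chunks with a common delay $a$. Since $U\ge2$, it can feed a complete binary tree of depth $s$, in which each peer has a constant delay of at most $a+2s$. Call the $2^s$ leaves its *suppliers*.

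A supplier can send to one neighbor any set of chunks with any common delay of at least $a+a_0$. Alternatively, it can send a stripe at any level of at least $a+a_0$.

**The trees.** Build a model tree whose root is a relay of level $a_0$. A relay has one child at each of the next $k$ levels, up to level $T$. A relay of level $a<T-h$ also reserves one leaf of level $a+h$. All vertices of level $T$ are leaves, and the other unreserved vertices are relays. Thus $y(a)=0$ for $a<a_0$, $y(a_0)=1$, and

$$y(a)=\sum_{i=1}^ky(a-i)-y(a-h)\qquad(a_0<a<T). \tag{9}$$

By induction, $y(a)\ge y(a-1)+y(a-3)$, since $y(a-2)\ge y(a-3)+y(a-5)\ge y(a-3)+y(a-h)$. So all reservations can be met. Level $T$ has $n_T=\sum_{i=1}^k y(T-i)$ vertices, and telescoping gives

$$\sum_{a<T}y(a)\le4y(T-1)\le4n_T. \tag{10}$$

Take $Q$ copies of the tree, with copy $i$ carrying stripe $i$. Each relay in each copy is a separate peer. The $Q$ roots are fed by suppliers of the source.

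Merge the $Q$ copies of each leaf into one peer, a *collector*, whose parents send it only their lead chunks. A collector of level $a$ thus receives every chunk exactly once, with delay $a$. Give it its own tree of suppliers.

A relay of level $a$ still needs the chunks outside its stripe, with delay $a+\Delta=a+h+a_0$. If $a+h<T$, its $Q$ copies use distinct suppliers of its reserved collector. All other relays use distinct suppliers of the level-$T$ collectors. These are early enough because $a+h\ge T$. There are enough of them by (10), because $2^s\ge4Q$.

Relays respect the window by Lemma 4, and all other peers receive in order. Every node feeds at most $k$ neighbors, and all delays are at most $T+\Delta=t$.

**Counting the peers.** Let $\varepsilon=2\phi^{-h}$ and $z=(1+\varepsilon)/\phi$. For large $W$ we have $z<1$ and $K(z)\ge1+\varepsilon\ge1+z^h$. Put $Y=\sum_{a<T}y(a)z^{a-a_0}$. Multiplying (9) by $z^{a-a_0}$ and summing gives

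$$Y\ge1+K(z)Y-k\,n_Tz^{T-a_0}-z^hY,$$

where the term containing $n_T$ covers the terms of $K(z)Y$ at levels $T$ and above. Hence $P\ge n_T\ge z^{-(T-a_0)}/k$.

Finally, $T-a_0=t-O(W)$, and $\phi^{2s}\le4^s=O(W^2)$ gives $\varepsilon=O(W^2\phi^{-\theta UW})$. ∎

## V. Performance Evaluation

The table lists $N_W(t)$, the exact optimum for $k\ge UW$, and its growth constant $\lambda$.

| $U$ | $W$ | $t=5$ | $6$ | $7$ | $8$ | $9$ | $10$ | $\lambda$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 5 | 6 | 7 | 8 | 9 | 10 | (linear) |
| 1 | 2 | 11 | 16 | 22 | 29 | 37 | 46 | (quadratic) |
| 1 | 3 | 15 | 27 | 47 | 80 | 134 | 222 | 1.618 |
| 1 | $\infty$ | 16 | 32 | 64 | 128 | 256 | 512 | 2 |
| 2 | 1 | 19 | 32 | 53 | 87 | 142 | 231 | 1.618 |
| 2 | 2 | 24 | 47 | 91 | 175 | 335 | 640 | 1.905 |
| 2 | 3 | 24 | 48 | 96 | 191 | 379 | 751 | 1.978 |
| 2 | $\infty$ | 24 | 48 | 96 | 192 | 384 | 768 | 2 |

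A little reordering recovers most of the loss. For $U=2$ and large networks, in-order delivery raises the delay by about 44% over the unconstrained optimum. Window $2$ reduces the increase to 7.5%, and window $3$ to 1.6%.

We next ask how large the window must be when $k$ is fixed. Let $N^*(t)$ be the largest value of $N(t)$ over systems with $k$ neighbors and window $W$. Let $\Lambda(t)=\log_\phi(\overline N(t)/N^*(t))$, which expresses the loss against the Fibonacci bound in slots.

**Corollary 2.** *Fix $k>U\ge1$ and $\alpha>0$. Let $W=\lceil(\alpha/U)\log_\phi t\rceil$ and $t\to\infty$.*

1. *If $\alpha<1/\theta$, then $\Lambda(t)\ge t^{1-\alpha\theta-o(1)}$. For $U\ge2$, $\Lambda(t)=t^{1-\alpha\theta+o(1)}$.*
2. *If $\alpha>1/\theta$ and $U\ge2$, then $\Lambda(t)\le O(\log t)$.*
3. *If $\alpha>1$ and $U$ divides $k$, then $N^*(t)\ge(1-o(1))\overline N(t)$.*

*Proof.* The first two claims follow by substitution in Theorems 2 and 4.

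For the third, round $W$ down to a multiple of $L=k/U$ and apply Theorem 3. Its model tree is the Fibonacci tree counted by (1), with the descendants of the reserved leaves removed. There are $O(\phi^{a-UW})$ reserved leaves of level $a$. Each loses $O(\phi^{t-a})$ descendants of level at most $t$. Hence $V(t)\ge(1-O(t\phi^{-UW}))\overline N(t)$. ∎

Near the Fibonacci bound $t=\Theta(\log P)$, so these windows are of order $\log\log P$.

## VI. Related work

The closest work is [1], from which we take the model, the metric, the serialized Fibonacci trees and the tree intertwining problem. For unpruned trees, [1] reports a solution of that problem in an accompanying technical report. Lemma 3 treats pruned trees and does not rely on it. Generalized Fibonacci numbers also appear in single-message broadcasting on bounded-degree graphs [2].

Liu [3] established the snowball bound for unrestricted connectivity, which corresponds to $W\to\infty$ in (3). Luo [4] realized it with periodic trees for every network size. Mathieu [5] studied heterogeneous capacities and showed that competition between chunks can make a stream much slower than a single chunk. These works impose no order constraint. In our setting, the order constraint creates such competition even among identical peers.

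Buffer space has been studied under other definitions. Chow, Golubchik, Khuller and Yao [6] compare the delay, buffer and communication requirements of multi-tree and hypercube schemes. Ying, Srikant and Shakkottai [7] prove logarithmic bounds for a playout buffer that spans the whole time from generation to playback. Our window spans only the range from the oldest missing chunk to the newest received one.

The cost of sequential downloading is known in stored-media swarms, from the analysis of in-order policies by Parvez et al. [8] and the throughput trade-off of Fan et al. [9]. Bar-Noy and Kipnis [10] give order-preserving broadcast algorithms in the postal model. We know of no earlier exact delay bound for a reordering window, and of no earlier occurrence of the exponent $\theta$.

## VII. Conclusions

We determined the minimum delay under a window $W$ whenever $k\ge UW$. For fixed $k>U\ge2$, we also determined the exponent at which the cost of the window disappears.

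Two limits remain. For $U=1$ and fixed $k$, we have not shown that $\theta$ is attained, because the stripe construction needs spare capacity. In that case Corollary 2 locates the required window only within a factor $\theta\le5/3$. Also, our constructions may deliver several chunks to a peer in one slot, as the model of [1] permits. Theorems 1 and 2 remain valid under a download limit, but their tightness there is open.
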